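\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\Q{\mathcal{Q}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Med}{Median}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Tight Trade-off between Random Bits and Projections\\ in Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projections turn mean field into an estimator of the partition function with a guaranteed approximation factor. Hsu, Achim and Ermon, who proved this guarantee, suggested that the randomness is essential. We determine how much of it is needed. For pairwise models on $n$ binary variables and any factor $n^a$ with $a>1$, the best estimator of their form that uses $\rho$ random bits has
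\[
\Theta\Big(\frac{n}{\log n}\Big(1+\frac{n^2}{2^{\rho}}\Big)\Big)
\]
projections. Thus $\Theta(n^3/\log n)$ projections are necessary and sufficient without randomness, and the cost halves with each random bit until there are $2\log_2 n$ of them. The lower bound allows arbitrary subsets in place of parity constraints. The upper bound is non-explicit and allows arbitrary real couplings. We obtain the corresponding tight bound for interactions of every fixed order and for factors up to $2^{n^{1-\epsilon}}$. We also determine how many projections are needed for the estimate to remain valid when the model is fitted to them.
\end{abstract}

\section{Introduction}

Evaluating a probabilistic model usually requires its partition function $Z$, a sum with exponentially many terms. Variational methods replace this sum by an optimization problem whose value is a lower bound, possibly a very loose one~\cite{wj}. Hashing methods replace it by many optimization problems on random subsets of the configurations, and their error is controlled with high probability~\cite{stockmeyer,wish}. The two ideas can be combined~\cite{zhu,hae}. The resulting bounds have been used as training objectives~\cite{grover}, and hash families other than parities have been proposed~\cite{achim}.

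Hsu, Achim and Ermon~\cite{hae} proved that the combination is accurate on every model. Their estimator solves $\Theta(n\log n)$ mean field problems under random parity constraints, which are specified by $\Theta(n^3\log n)$ random bits, and recovers $Z$ to within a factor $O(n)$. They implement it for pairwise models. They also suggest, without proof, that exact optimization alone would not give such a guarantee and that the randomness is essential. Could a short, well-designed list of projections work for all pairwise models? A similar question arises in learning: if the projections are drawn once and the parameters are then tuned, a guarantee for each fixed model no longer applies.

We answer these questions with a trade-off between accuracy, random bits and the number of projections that is tight up to constant factors. For pairwise models and polynomial accuracy, removing the randomness multiplies the number of projections by $\Theta(n^2)$, the number of parameters. No choice of hash functions avoids this cost. The lower bound uses the estimator's accuracy against it. An accurate estimator must have projections that meet any large set of candidate configurations. We collect one such configuration at a time and store them all as the ground states of a single model. Unless the projections are very numerous, this model has a small partition function and a large estimate.

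To our knowledge, no lower bound of this kind was known for graphical models. The closest results concern estimating the size of an \emph{arbitrary} hidden set from intersection queries~\cite{rontsur}. In a universe of size $2^n$, a factor $K$ requires $\Omega(n/\log K)$ non-adaptive randomized queries~\cite{bchho}. This agrees with the first term of our trade-off, although the hard sets there are uniformly random and have no compact description. Bshouty and Haddad-Zaknoon~\cite{bhz} give tight deterministic bounds. Embedding their problem directly in a pairwise model, with one item per coupling, yields $\Omega(n^2/K)$, which is $\Omega(n)$ at the accuracy of~\cite{hae}. We prove $\Omega(n^3/\log n)$. For upper bounds, the standard way to save randomness is a union bound over inputs~\cite{adleman,newman}. Pairwise models have $2^{\Theta(n^3)}$ different superlevel sets~\cite{bv}, and a union bound over these loses a factor $n/\log n$ relative to our result.

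\section{Preliminaries}

Let $p_\theta(x)=\exp(\theta\cdot\phi(x))/Z_\theta$ be an exponential family on $\{0,1\}^n$ with statistics $\phi(x)\in\{0,1\}^d$, where $d\ge2$ and $\theta\in\mathbb{R}^d$ is unrestricted. In a \emph{model of order $r$}, the vector $\phi$ lists all multilinear monomials of degree at most $r$, including the constant, so $d=\Theta(n^r)$. Ising models and restricted Boltzmann machines have order $2$. We write $\log$ for the logarithm to base $2$, $H$ for entropy in nats, $[h]$ for $\{1,\dots,h\}$, and $\one_Y$ for the indicator vector of a set $Y$. The median of $T$ numbers is the $\lceil T/2\rceil$-th largest.

\subsection{I-projections on a Subset}

A \emph{projection} restricts the model to a set $B\subseteq\{0,1\}^n$, and we identify it with this set. For each nonempty $B$, fix a closed family $\Q_B$ of distributions supported in $B$ that contains all point masses of $B$. The I-projection of the restricted model onto $\Q_B$ has value
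\[
\gamma_\theta(B)=\max_{q\in\Q_B}\exp\big(\theta\cdot\E_q[\phi]+H(q)\big),
\]
and we set $\gamma_\theta(\emptyset)=0$. The point masses and the Gibbs variational principle give
\begin{equation}\label{eq:sandwich}
Z_\theta\max_{x\in B}p_\theta(x)\ \le\ \gamma_\theta(B)\ \le\ Z_\theta\,p_\theta(B).
\end{equation}

Our upper bounds use only (\ref{eq:sandwich}). A lower bound must restrict $\Q_B$, since the family of all distributions gives $Z_\theta$ exactly when $B$ is the whole cube. We call $\Q_B$ \emph{affine} if the support of each of its members is an affine subspace of $\F_2^n$. The point masses form an affine family, as do the product distributions supported in $B$. So does the family used by the MFRP algorithm of~\cite{hae}, in which the free variables are independent and the others are determined by the parity constraints.

\subsection{Random Projections and Schedules}

A \emph{random parity projection at level $m$} is the set $B=\{x:Ax=b \bmod 2\}$, where $A\in\{0,1\}^{m\times n}$ and $b\in\{0,1\}^m$ are uniform. The events $x\in B$ have probability $2^{-m}$ and are pairwise independent. By Chebyshev's inequality, every fixed nonempty set $S$ satisfies
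\begin{equation}\label{eq:miss}
\Pr[B\cap S=\emptyset]\le 2^m/|S|.
\end{equation}
The estimator of~\cite{hae} draws $T$ projections $B^{m,1},\dots,B^{m,T}$ at each level $m=0,\dots,n$ and returns
\begin{equation}\label{eq:est}
\widehat Z_\theta=\max_m\ 2^m\Med\big(\gamma_\theta(B^{m,1}),\dots,\gamma_\theta(B^{m,T})\big).
\end{equation}
The analysis in~\cite[Theorem 1]{hae}, with a union bound over levels, shows that $T=O(\log(n/\delta))$ gives $Z_\theta/(32(n+1))\le\widehat Z_\theta\le4Z_\theta$ with probability $1-\delta$ for each fixed $\theta$.

We allow every design choice in (\ref{eq:est}) to be changed. A \emph{group} is a finite list of arbitrary subsets of $\{0,1\}^n$, together with a \emph{scale} $c>0$ and a \emph{rank} $j$. Its value is $c$ times the $j$-th largest of the numbers $\gamma_\theta(B)$ on its list. A \emph{schedule} is a finite collection of groups. Its estimate $\widehat Z_\theta$ is the largest value of a group, and its \emph{size} is the total length of the lists.

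A \emph{scheme with $\rho$ random bits and size $N$} consists of $2^\rho$ schedules of size at most $N$, fixed independently of $\theta$, of which one is chosen uniformly. It is \emph{$K$-accurate} if, for every $\theta$, at least two thirds of its schedules satisfy
\[
Z_\theta/K\le\widehat Z_\theta\le Z_\theta .
\]
The estimator (\ref{eq:est}), divided by $4$, is a scheme of size $O(n\log n)$ with $K=128(n+1)$.

\section{Trading Random Bits for Projections}

\subsection{A Tight Bound on the Number of Projections}

Our main result determines the size of the best scheme.

\begin{theorem}\label{thm:main}
Fix $r\ge2$ and $0<\epsilon<1$, let $n$ be sufficiently large, and let the families $\Q_B$ be affine. For every integer $\rho\ge0$ and every $K$ with $n^{1+\epsilon}\le K\le2^{n^{1-\epsilon}}$, the least size of a $K$-accurate scheme with $\rho$ random bits for models of order $r$ is
\begin{equation}\label{eq:main}
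\Theta\left(\frac{n}{\log K}+\frac{n^{r+1}\log n}{2^{\rho}\log^2K}\right),
\end{equation}
with constants depending only on $r$ and $\epsilon$. Parity projections and medians attain this size. The lower bound holds on the larger range $n\le K\le 2^{n^{1-\epsilon}}$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

The lower bound continues to hold if groups are aggregated by means, or if their values are summed. It therefore covers the mean estimator of~\cite[Theorem 1]{hae} and the sum over levels in~\cite[Theorem 2]{hae} and~\cite{wish}. For $r=2$ it holds even for restricted Boltzmann machines. We verify these extensions after the proof. In particular, a deterministic version of any of these estimators needs $\Omega(n^3/\log n)$ projections to achieve any polynomial factor.

The upper bound follows from a guarantee that is uniform over an exponential family. For an integer $s\ge1$, a \emph{run with spacing $s$} is the estimator (\ref{eq:est}) restricted to levels $m\le n$ that are multiples of $s$.

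\begin{theorem}\label{thm:uniform}
There is an absolute constant $C$ with the following property. Let $\phi:\{0,1\}^n\to\{0,1\}^d$, let $s,M\ge1$ be integers, let $0<\delta\le1/2$, and let
\[
T\ \ge\ \frac Cs\Big(\log\frac n\delta+\frac{d\log d}{M}\Big).
\]
Draw $M$ independent runs with spacing $s$ and $T$ projections per level. With probability at least $1-\delta$, for every $\theta\in\mathbb{R}^d$ at least two thirds of the runs satisfy
\begin{equation}\label{eq:uniform}
\frac{Z_\theta}{4^{s+1}(n+1)}\ \le\ \widehat Z_\theta\ \le\ 2^{s+1}Z_\theta .
\end{equation}
\end{theorem}

The proof is in the appendix. Taking $s=M=1$ shows that one draw of $O(d\log d+\log(n/\delta))$ projections per level gives the guarantee of~\cite{hae} for all $\theta$ simultaneously. There is no dependence on the magnitude or precision of $\theta$.

The two theorems also determine the randomness needed at the original accuracy $K=128(n+1)$ and the original size $O(n\log n)$. For pairwise models, Theorem~\ref{thm:main} forces $\rho\ge2\log n-2\log\log n-O(1)$. Theorem~\ref{thm:uniform} with $s=1$ achieves $\rho=\lceil2\log n\rceil$.

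\subsection{Building Models that Defeat Given Projections}

Call a nonempty set $S$ a \emph{ground set} if it is the zero set of a polynomial $P$ of degree at most $r$ that is nonnegative on the cube. The models with exponent $-\beta P$ then have partition function tending to $|S|$ as $\beta\to\infty$. Adding polynomials shows that Cartesian products and nonempty intersections of ground sets are ground sets.

We first show that a ground set can store $\Theta(n^r)$ configurations that are chosen one after another.

\begin{proposition}\label{prop:memory}
For each $I\subseteq[h]$ with $|I|=r-1$, let $0\le L_I\le h$ and let $Y_{I,1}\subseteq\dots\subseteq Y_{I,L_I}$ be any chain of subsets of $[h]$. If some $L_I$ is positive, then
\[
\big\{(\one_I,\one_{\{j\}},\one_{Y_{I,j}}):|I|=r-1,\ 1\le j\le L_I\big\}\subseteq\{0,1\}^{3h}
\]
is a ground set.
\end{proposition}

We call $(I,j)$ the \emph{address} of a stored configuration. The construction uses one coupling to record the time at which a coordinate enters a chain. The idea of storing a logarithmic number of bits in a weight and reading them by comparison comes from Maass's threshold networks of superlinear VC dimension~\cite{maass}.

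To repeat the argument at many scales, we multiply by a ground set of prescribed size. A subcube would not do, because mean field captures all of its entropy.

\begin{proposition}\label{prop:padding}
For all sufficiently large $h$ and every integer $0\le k\le h/2$, there is a ground set $F_k\subseteq\{0,1\}^h$ with $2^k\le|F_k|<2^{k+1}$ that contains no affine subspace of dimension greater than $20$.
\end{proposition}

Both propositions are proved in the appendix. They are used as follows. A chain can be extended by $w$ new coordinates in about $(n/w)^w$ ways. For a suitable $w=\Theta(\log K/\log n)$, these candidates outnumber the stored configurations by much more than a factor $K$. An accurate scheme must therefore contain a projection, with a scale close to the number of candidates, that meets a candidate and misses everything stored so far. We store that candidate and repeat. This identifies $\Omega(n^r/w)$ projections within one range of scales, and the sets $F_k$ provide $\Omega(n/\log K)$ disjoint ranges.

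\subsection{Adaptive Algorithms}

The bound (\ref{eq:main}) can exceed $d$, so it must depend on the form of the estimator. Indeed, exact values of $\gamma_\theta$ on $d$ suitable singletons determine $\theta$, after which $Z_\theta$ can be computed by exhaustive summation. The next result shows that if the values have finite precision, however high, then at polynomial accuracy any deterministic algorithm needs nearly $d$ of them.

\begin{theorem}\label{thm:adaptive}
Fix $r\ge2$ and $0<\epsilon<1$, let the families $\Q_B$ be affine, and let $2\le K\le2^{n^{1-\epsilon}}$ and $\eta>0$. Suppose that an algorithm uses $\rho$ random bits and accesses the model only through at most $N$ adaptively chosen sets $B$. For each it receives $\gamma_\theta(B)$ with an arbitrary additive error of at most $\eta Z_\theta$. If its output lies in $[Z_\theta/K,Z_\theta]$ with probability at least $2/3$ for every model of order $r$, then
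\[
2^\rho N=\Omega\big((n/\log K)^r\big),
\]
with a constant that does not depend on $\eta$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\section{Algorithm: Mean Field with Stored Projections}

Algorithm~\ref{alg} attains the upper bound. It draws a table of projections once, without seeing $\theta$. If the table satisfies Theorem~\ref{thm:uniform}, the algorithm is $8^{s+1}(n+1)$-accurate from then on, even for models chosen with knowledge of the table. The upper inequality in (\ref{eq:uniform}) survives inexact optimization, such as the coordinate ascent of~\cite{hae}. The lower inequality requires solutions at least as good as the best point mass.

\begin{algorithm}[h]
\caption{Mean field with stored projections, with parameters $s$, $\rho$, $\delta$}\label{alg}
\begin{algorithmic}
\State \textbf{Once:} choose $T$ from Theorem~\ref{thm:uniform} with $M=2^\rho$
\State \quad Draw and store $B_i^{m,t}$ for $i\in[M]$, $t\in[T]$, and levels $m=0,s,2s,\ldots\le n$
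\State \textbf{For each model $\theta$:} choose $i\in[M]$ uniformly \Comment{$\rho$ random bits}
\State \quad Compute $\gamma_\theta(B_i^{m,t})$ for all $m$ and $t$ \Comment{I-projections}
\State \quad Return $2^{-s-1}\max_m 2^m\Med_t\,\gamma_\theta(B_i^{m,t})$
\end{algorithmic}
\end{algorithm}

With $\rho=0$ the estimate is a fixed function of $\theta$ that remains valid throughout any training procedure. If the table is too small, the parameters can overfit it. This holds for every variational family, affine or not.

\begin{proposition}\label{prop:overfit}
Fix $r\ge2$ and $0<\epsilon<1$. There is $c>0$ such that the following holds for large $n$. Let $\log n\le m\le n^{1-\epsilon}$ and $1\le T\le c\,n^r(\log n)/m$, and draw independent parity projections $B_1,\dots,B_T$ at level $m$. With probability at least $0.99$, some model of order $r$ satisfies
\[
2^m\gamma_\theta(B_t)\ \ge\ \frac{2^m}{T+1}\,Z_\theta\qquad\text{for all }t\in[T].
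\]
\end{proposition}

For example, if (\ref{eq:est}) uses $T=o(n^2)$ projections per level, some pairwise model makes it exceed $Z_\theta$ by a superpolynomial factor. Taking $m=(r+2)s$ shows that, for models of order $r$, $M=1$ and constant $\delta$, the requirement on $T$ in Theorem~\ref{thm:uniform} is optimal up to a constant whenever $\log n\le s\le n^{1-\epsilon}/(r+2)$.

\section{Conclusions}

We determined the cost of removing randomness from projected variational bounds. For models of order $r$ and accuracy $n^a$ with $a>1$, a deterministic estimator needs $\Theta(n^r)$ times as many projections as a randomized one, and $r\log n$ random bits recover the whole difference. This makes precise the suggestion of~\cite{hae} that randomness is essential.

Several questions remain. At $K=128(n+1)$, our deterministic bounds for pairwise models are $\Omega(n^3/\log n)$ and $O(n^3\log n)$. The lower bound uses dense models with strong couplings, so sparse or weakly coupled models may need fewer projections. Finally, we do not know how to construct the table deterministically. This is likely to be hard, since derandomizing approximate counting with an NP oracle implies circuit lower bounds~\cite{aghk}.

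\appendix
\section{Appendix: Proofs}

We begin with two lemmas for Theorem~\ref{thm:uniform}. Both use the method of types~\cite{csiszar}. Partition the $t$-tuples $(x_1,\dots,x_t)$ of configurations according to the value of $\sum_i\phi(x_i)$. There are at most $(t+1)^d$ nonempty parts, called \emph{type classes}, and $p_\theta^{\otimes t}$ is constant on each of them. The first lemma is a form of the usual bound on Shtarkov's sum~\cite{shtarkov}.

\begin{lemma}\label{lem:types}
If $B_1,\dots,B_t$ are independent parity projections at levels $m_1,\dots,m_t$, then
\[
\E\Big[\sup_\theta\prod_{i=1}^t2^{m_i}p_\theta(B_i)\Big]\le(t+1)^d .
\]
\end{lemma}
\begin{proof}
Put $\mathbf B=B_1\times\dots\times B_t$. Summing over type classes $\mathcal T$,
\[
\prod_ip_\theta(B_i)=\sum_{\mathcal T}p_\theta^{\otimes t}(\mathcal T)\frac{|\mathcal T\cap\mathbf B|}{|\mathcal T|}\le\sum_{\mathcal T}\frac{|\mathcal T\cap\mathbf B|}{|\mathcal T|}.
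\]
The last sum does not involve $\theta$, and each of its terms has expectation $2^{-m_1-\dots-m_t}$.
\end{proof}

For the lower inequality in (\ref{eq:uniform}), closeness in total variation is not enough, because a projection may retain only an exponentially small part of the mass. We need a pointwise statement, in the spirit of the combinatorial Macbeath regions of~\cite{dgm}. Its proof uses a barycentric spanner~\cite{ak}.

\begin{lemma}\label{lem:witness}
There is a collection $\mathcal S$ of $2^{O(d\log d)}$ nonempty subsets of $\{0,1\}^n$ such that every $\theta$ has some $S\in\mathcal S$ with
\[
|S|\min_{x\in S}p_\theta(x)\ge\frac1{2(n+1)} .
\]
\end{lemma}
\begin{proof}
Let $\zeta=1/(4(d+1))$ and choose $t=O(d^5)$ with $2d\ln(t+1)/t\le\zeta^3/16$. Assign each $\theta$ to a type class of largest $p_\theta^{\otimes t}$-mass. This partitions $\mathbb{R}^d$ into at most $(t+1)^d=2^{O(d\log d)}$ cells. We find one set $S$ for each nonempty cell.

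Fix a cell $\Theta$, its type class $\mathcal T$, and one distribution $p_0$ with parameter in $\Theta$. For $\theta\in\Theta$,
\[
\Big(\sum_x\sqrt{p_\theta(x)p_0(x)}\Big)^t\ \ge\ \sqrt{p_\theta^{\otimes t}(\mathcal T)\,p_0^{\otimes t}(\mathcal T)}\ \ge\ (t+1)^{-d},
\]
where the first step keeps only the tuples in $\mathcal T$. Writing $g_\theta=\ln(p_\theta/p_0)$, we obtain
\[
\sum_xp_0(x)\big(e^{g_\theta(x)/2}-1\big)^2=2-2\sum_x\sqrt{p_\theta(x)p_0(x)}\le\frac{2d\ln(t+1)}t\le\frac{\zeta^3}{16}.
\]
If $|g|>\zeta$ then $|e^{g/2}-1|\ge\zeta/4$. Hence
\begin{equation}\label{eq:close}
p_0\big(|g_\theta|>\zeta\big)\le\zeta\qquad\text{for all }\theta\in\Theta .
\end{equation}

Let $G=\{x:|g_\theta(x)|\le1/4\text{ for all }\theta\in\Theta\}$. Since the cube is finite, the same set is obtained when $\theta$ ranges over some finite $\Theta'\subseteq\Theta$. The functions $g_\theta$ with $\theta\in\Theta'$ span a space of dimension $k\le d+1$. Choose among them a basis $g_1,\dots,g_k$ whose determinant, in fixed coordinates on this space, has the largest absolute value. By Cramer's rule, each $g_\theta$ with $\theta\in\Theta'$ is a combination of $g_1,\dots,g_k$ with coefficients in $[-1,1]$. Thus $G$ contains every $x$ with $|g_i(x)|\le\zeta$ for all $i$, and (\ref{eq:close}) gives $p_0(G)\ge1-k\zeta\ge3/4$.

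List $G$ as $x_1,x_2,\dots$ in decreasing order of $p_0$. Since $\sum_{j\le2^n}1/j\le n+1$, some $j$ has $j\,p_0(x_j)\ge3/(4(n+1))$. Take $S=\{x_1,\dots,x_j\}$. On $S$ we have $p_\theta\ge e^{-1/4}p_0$ for every $\theta\in\Theta$, and $\frac34e^{-1/4}>\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Put $R=2^{s+1}$, $k=\lceil M/6\rceil$ and $t=kT$. If more than $M/3$ runs violate (\ref{eq:uniform}) for some $\theta$, then some $k$ runs violate the same one of its two inequalities. There are at most $2^M\le64^k$ ways to choose these runs.

\emph{Overestimates.} Fix $k$ runs and one level in each. This selects $t$ independent projections $B_i$, at levels $m_i$. Put $Y_i(\theta)=2^{m_i}p_\theta(B_i)$. If all $k$ rescaled medians exceed $RZ_\theta$, then by (\ref{eq:sandwich}) at least half of the $Y_i(\theta)$ exceed $R$. In that case
\[
\prod_{i=1}^t\Big(\frac23+\frac{Y_i(\theta)}3\Big)\ \ge\ \Big(\frac23\cdot\frac{2+R}3\Big)^{t/2}\ \ge\ \Big(\frac43\Big)^{st/2},
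\]
because $4(2^s+1)/9\ge(4/3)^s$ for all integers $s\ge1$. The left side is a convex combination of the products $\prod_{i\in I}Y_i(\theta)$ over $I\subseteq[t]$. By Lemma~\ref{lem:types}, its supremum over $\theta$ has expectation at most $(t+1)^d$. Markov's inequality and a union bound over runs and levels show that some $\theta$ is overestimated by $k$ runs with probability at most
\begin{equation}\label{eq:over}
\big(64(n+1)\big)^k(t+1)^d(3/4)^{st/2}.
\end{equation}

\emph{Underestimates.} For $S\in\mathcal S$, let $m(S)$ be the largest available level with $2^{m}\le|S|/R$, or $0$ if there is none. In both cases $2^{m(S)}\ge|S|/(2^sR)=2|S|/R^2$. A projection at this level misses $S$ with probability at most $1/R$. This follows from (\ref{eq:miss}), or from the fact that a projection at level $0$ is the whole cube.

Let $S$ be the set given for $\theta$ by Lemma~\ref{lem:witness}. If at least half of a run's projections at level $m(S)$ meet $S$, then (\ref{eq:sandwich}) gives
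\[
\widehat Z_\theta\ge2^{m(S)}Z_\theta\min_{x\in S}p_\theta(x)\ge\frac{Z_\theta}{R^2(n+1)},
\]
which is the required inequality. So if $k$ runs underestimate $Z_\theta$, at least half of their $t$ projections at level $m(S)$ miss $S$. For a fixed $S$ and fixed runs, the Chernoff bound shows that this has probability at most $\big(\frac4R(1-\frac1R)\big)^{t/2}\le(3/4)^{st/2}$. Hence some $\theta$ is underestimated by $k$ runs with probability at most
\begin{equation}\label{eq:under}
64^k\,|\mathcal S|\,(3/4)^{st/2}.
\end{equation}

The hypothesis on $T$ gives $st\ge Ck\log(n/\delta)+(C/6)\,d\log d$. For large $C$ this implies $d\log(t+1)\le d\log(st+1)\le st/10$. Since $(3/4)^{1/2}\le2^{-1/5}$, the logarithm of the sum of (\ref{eq:over}) and (\ref{eq:under}) is at most
\[
1+k\log(64(n+1))+O(d\log d)-st/10,
\]
which is at most $\log\delta$ when $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
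Write a configuration as $(u,v,y)$ with $u,v,y\in\{0,1\}^h$, and let $u_I=\prod_{i\in I}u_i$. For $\ell\in[h]$, let $\tau_{I,\ell}$ be the least $j\le L_I$ with $\ell\in Y_{I,j}$, or $h+1$ if there is none. With constants $b_{I,j}$ to be chosen, put
\[
P_0=\sum_{\ell=1}^hy_\ell\Big(\sum_I\tau_{I,\ell}\,u_I-\sum_{j=1}^hj\,v_j-\frac12\Big)+\sum_I\sum_{j=1}^hb_{I,j}\,u_Iv_j .
\]
This polynomial has degree at most $r$. Suppose that $u=\one_I$ with $|I|=r-1$ and that $v=\one_{\{j\}}$. The coefficient of $y_\ell$ is then $\tau_{I,\ell}-j-\frac12$. It is negative if $\tau_{I,\ell}\le j$ and positive otherwise. The minimizer over $y$ is therefore unique, and it equals $\one_{Y_{I,j}}$ when $j\le L_I$. Choose $b_{I,j}$ so that the minimum is $0$ if $j\le L_I$ and $1$ otherwise. For $\Lambda>\max|P_0|$, the polynomial
\[
P=P_0+\Lambda\Big(\sum_iu_i-r+1\Big)^2+\Lambda\Big(\sum_jv_j-1\Big)^2
\]
is nonnegative on the cube and has the required zero set.
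\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:padding}]
As in the Gilbert--Varshamov construction, choose positive integers $\alpha_1,\dots,\alpha_h$ greedily so that no nonempty sum $\sum_{i\in I}\pm\alpha_i$ with $|I|\le h/20$ vanishes. Each choice must avoid at most
\[
\sum_{j\le h/20}\binom hj2^j\le(40e)^{h/20}\le2^{0.34h}
\]
values, so we can take $\alpha_i\le2^{0.34h}+1$. For large $h$, the function $\alpha\cdot z$ takes at most $2^{h/2}$ values on $\{0,1\}^h$. Some set $F=\{z:\alpha\cdot z=\sigma\}$ therefore has at least $2^{h/2}$ elements. It is the zero set of $(\alpha\cdot z-\sigma)^2$.

Suppose that $F$ contains an affine subspace of dimension $D$. Parametrize it injectively by $z_i=z_i^0\oplus\lambda_i(\xi)$, where $\xi\in\F_2^D$ and the $\lambda_i$ are linear forms. Then
\[
\sum_i\alpha_i(-1)^{z_i^0}(-1)^{\lambda_i(\xi)}=\sum_i\alpha_i-2\sigma
\]
is constant in $\xi$. Distinct characters are linearly independent, so $\sum_{i:\lambda_i=\lambda}\alpha_i(-1)^{z_i^0}=0$ for every nonzero $\lambda$. Each nonzero form that occurs must thus occur at more than $h/20$ coordinates, and fewer than $20$ such forms occur. By injectivity they span the dual of $\F_2^D$. Hence $D<20$.

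Finally, fix the coordinates one at a time, each to its more frequent value in the current subset of $F$. This gives a decreasing sequence of ground sets that ends in a singleton, and each has at least half the size of its predecessor. Let $F_k$ be the last one of size at least $2^k$.
\end{proof}

The lower bounds use the following description of the low-temperature limit. For a ground set $S$, define
\[
\gamma_S(B)=\max\{e^{H(q)}:q\in\Q_B,\ \supp q\subseteq S\}
\]
if $B$ meets $S$, and $\gamma_S(B)=0$ otherwise. Say that a group of rank $j$ \emph{fires on $S$} if at least $j$ entries of its list meet $S$. For a schedule, let $c(S)$ be the largest scale of a group that fires on $S$, or $0$ if there is none.

\begin{lemma}\label{lem:limit}
Let $S$ be a ground set with polynomial $P$, and consider the models with exponent $-\beta P$.
\begin{enumerate}
\item[(a)] As $\beta\to\infty$, we have $Z_\theta\to|S|$ and $\gamma_\theta(B)\to\gamma_S(B)$ for every $B$.
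\item[(b)] Suppose that the families $\Q_B$ are affine and that $S$ contains no affine subspace of dimension greater than $D$. Then at least two thirds of the schedules in any $K$-accurate scheme satisfy
\[
\frac{|S|}{2^DK}\le c(S)\le|S| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The claim about $Z_\theta$ is immediate. For nonempty $B$, the value $\gamma_\theta(B)$ is nonincreasing in $\beta$ and is at least $\gamma_S(B)$. By compactness, maximizers converge to some $q\in\Q_B$ along a sequence $\beta\to\infty$. If $\E_q[P]>0$, the values tend to $0$. Otherwise $q$ is supported in $S$, and their limit is at most $e^{H(q)}\le\gamma_S(B)$.

(b) If $B$ meets $S$, then $1\le\gamma_S(B)\le2^D$. The first inequality comes from a point mass. The second holds because an affine support inside $S$ has at most $2^D$ elements. The estimate of a schedule is continuous in the values $\gamma_\theta(B)$, so its limit lies between $c(S)$ and $2^Dc(S)$. A schedule whose limit is outside $[|S|/K,|S|]$ is inaccurate for all large $\beta$. There are finitely many schedules, so at most one third of them have this property.
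\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $M=2^\rho$.

\emph{Upper bound.} Let $s=\lfloor\frac13\log(K/(n+1))\rfloor-1$. Then $8^{s+1}(n+1)\le K$, and $s=\Theta(\log K)$ because $K\ge n^{1+\epsilon}$. Apply Theorem~\ref{thm:uniform} with $\delta=1/2$, fix a successful draw, and divide all scales by $2^{s+1}$. The resulting scheme is $K$-accurate. Each schedule has $O(n/\log K)$ levels with
\[
T=O\Big(1+\frac{n^r\log n}{M\log K}\Big)
\]
projections per level, as required.

\emph{Lower bound: parameters.} Let $n\le K\le2^{n^{1-\epsilon}}$, and consider a $K$-accurate scheme of size $N$. We use four blocks of $h=2\lfloor n/8\rfloor$ variables and fix any remaining variables to $0$. Define
\[
w=\Big\lceil\frac{2\log(2^{21}n^rK)}{\epsilon\log n}\Big\rceil,\quad
L=\Big\lfloor\frac h{2w}\Big\rfloor,\quad
J=\binom h{r-1}L,\quad
V=\binom{h/2}w,\quad
\Gamma=2^{2w+20}K .
\]
Here $J$ is the number of addresses $(I,j)$ with $|I|=r-1$ and $j\in[L]$. We have $w=\Theta(\log K/\log n)$, and therefore
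\begin{equation}\label{eq:orders}
J\le n^r,\qquad J=\Omega\Big(\frac{n^r\log n}{\log K}\Big),\qquad\log\Gamma=O(\log K).
\end{equation}
For large $n$ we also have $h/(8w)\ge n^{\epsilon/2}$. It follows that
\begin{equation}\label{eq:V}
V\ge\Big(\frac h{2w}\Big)^w\ge4^wn^{\epsilon w/2}\ge4^w2^{21}n^rK\ge2J\Gamma .
\end{equation}

Fix an integer $0\le k\le h/2$, and consider the range of scales
\[
W_k=\big[\,2^kV/\Gamma,\ 2^{k+1}V\,\big).
\]
An \emph{entry} is a position in the list of a group in one of the $M$ schedules, and its scale is the scale of that group. We claim that at least $\max(J,2M/3)$ entries have scale in $W_k$.

\emph{Lower bound: one range of scales.} We process the addresses one at a time, with $j$ increasing for each $I$. At address $(I,j)$ we will choose a set $Y_{I,j}\supseteq Y_{I,j-1}$ of size $wj$, starting from $Y_{I,0}=\emptyset$. Let $\mathcal C$ be the set of configurations $(\one_{I'},\one_{\{j'\}},\one_{Y_{I',j'}})$ chosen at earlier addresses. By Proposition~\ref{prop:memory}, $\mathcal C$ is empty or a ground set.

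Since $|Y_{I,j-1}|\le h/2$, we can choose $U\subseteq[h]\setminus Y_{I,j-1}$ with $|U|=h/2$. The candidates at this address are
\[
X=\big\{(\one_I,\one_{\{j\}},\one_{Y_{I,j-1}\cup U'}):U'\subseteq U,\ |U'|=w\big\}.
\]
The set $X$ has $V$ elements. It is a ground set, because it is defined by fixing some coordinates and imposing $(\sum_{\ell\in U}y_\ell-w)^2=0$. An affine subspace of dimension $D$ projects bijectively onto some $D$ coordinates, so it contains two points at Hamming distance at least $D$. Affine subspaces of $X$ thus have dimension at most $2w$. An affine subspace of $X\times F_k$ lies in the product of its two projections, so it has dimension at most $2w+20$. We now apply Lemma~\ref{lem:limit}(b) twice.

\begin{enumerate}
\item[(i)] Since $2^kV\le|X\times F_k|<2^{k+1}V$, at least two thirds of the schedules have a group with scale in $W_k$ that fires on $X\times F_k$.
\item[(ii)] By (\ref{eq:V}), $|\mathcal C\times F_k|<2^{k+1}J\le2^kV/\Gamma$. Hence at least two thirds of the schedules have no group with scale in $W_k$ that fires on $\mathcal C\times F_k$. This uses the lemma with $D=n$, and it is trivial if $\mathcal C$ is empty.
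\end{enumerate}

Some schedule satisfies both statements. One of its groups has scale in $W_k$ and fires on $X\times F_k$ but not on $\mathcal C\times F_k$. That group has an entry $B$ which meets $X\times F_k$ and misses $\mathcal C\times F_k$. Mark this entry. Choose $x\in X$ such that $B$ meets $\{x\}\times F_k$, let $x$ define $Y_{I,j}$, and add $x$ to $\mathcal C$.

A marked entry meets $\mathcal C\times F_k$ at all later steps, so it is never marked again. The $J$ steps therefore mark $J$ distinct entries with scale in $W_k$. Statement (i) shows separately that there are at least $2M/3$ entries with scale in $W_k$. This proves the claim.

\emph{Lower bound: summing over ranges.} Let $\kappa=\lceil\log(2\Gamma)\rceil$. The ranges $W_k$ with $k\in\{0,\kappa,2\kappa,\dots\}$ and $k\le h/2$ are pairwise disjoint, and there are at least $h/(2\kappa)$ of them. The scheme has at most $MN$ entries, so
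\[
MN\ \ge\ \frac h{2\kappa}\max\Big(J,\frac{2M}3\Big).
\]
Substituting (\ref{eq:orders}) gives the lower bound in (\ref{eq:main}).
\end{proof}

\paragraph{Extensions of the lower bound.}
Suppose that some groups are aggregated by means, that the group values are summed, or both. We may assume $N\le n^{r+2}$, since otherwise there is nothing to prove. Replace each mean by the maximum divided by the length of the list, and replace the sum over groups by a maximum. This produces a scheme in our sense and reduces each estimate by a factor between $1$ and $N$. The new scheme is $KN$-accurate. Since $\log(KN)=O(\log K)$, the lower bound applied with $\epsilon/2$ gives (\ref{eq:main}) again.

For restricted Boltzmann machines, split the variables into two equal blocks $x,x'$ and carry out the construction on $x$. In each multilinear quadratic $P$, replace $x_ix_j$ by $x_ix'_j$ for $i<j$, and add a large multiple of $\sum_i(x_i-x_i')^2$. The interactions are now bipartite, and the ground set $S$ becomes $\{(x,x):x\in S\}$. This preserves inclusions, cardinalities and dimensions of affine subspaces, so the same proof applies.

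\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Let $\ell=\lfloor\log K\rfloor+1$ and $h=\lfloor n/(r\ell)\rfloor$, so that $h\ge2$ for large $n$. Form $\ell$ blocks, each consisting of $r$ registers of $h$ variables, and fix the remaining variables to $0$. Let $S$ be the ground set on which every register is a unit vector. Each block then has $h^r$ possible states, and $|S|=h^{r\ell}$.

Run the algorithm on each of its $2^\rho$ random strings, answering every query $B$ by $\gamma_S(B)$. For each query with a positive answer, fix a distribution $q_B$ that attains it. The support of $q_B$ projects onto each register as an affine subspace consisting of unit vectors. Such a subspace has at most two elements, because the sum of three distinct unit vectors is not a unit vector. Thus $q_B$ uses at most $2^r$ states in each block.

Suppose that $2^\rho N\le h^r/2^{r+1}$. In each block, choose a nonempty set of at most $h^r/2$ states that includes all states used by the distributions $q_B$. Let $S'\subseteq S$ be the product of these sets. It is a ground set, since a state is excluded by adding the monomial of degree $r$ that indicates it. Every $q_B$ is supported in $S'$, so $\gamma_{S'}(B)=\gamma_S(B)$ for all queries made. However, $|S'|\le2^{-\ell}|S|<|S|/K$.

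By Lemma~\ref{lem:limit}(a), for large $\beta$ our answers are within the permitted error for both models, and their partition functions differ by a factor greater than $K$. The algorithm has the same output distribution on the two models, and no output is correct for both. This contradicts success probability $2/3$. Hence $2^\rho N>h^r/2^{r+1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overfit}]
Use the parameters from the lower bound of Theorem~\ref{thm:main} with $K=2^m$, and fix the fourth block of variables to $0$. By (\ref{eq:orders}), we can choose $c$ so that $T\le J$. Process the first $T$ addresses, and at step $t$ store a candidate that lies in $B_t$. The candidate set at this step depends only on $B_1,\dots,B_{t-1}$. By (\ref{eq:miss}) and (\ref{eq:V}), the probability that some step has no such candidate is at most
\[
T\,\frac{2^m}V\le\frac{JK}{2J\Gamma}<0.01 .
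\]
Otherwise, Proposition~\ref{prop:memory} gives a ground set of $T$ configurations that meets every $B_t$. Let $P$ be its polynomial. For large $\beta$, the model with exponent $-\beta P$ has $Z_\theta\le T+1$, while the point masses give $\gamma_\theta(B_t)\ge1$ for all $t$.
\end{proof}

\end{document}
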